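# The Asymptotic Dimension of Manhattan Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference profile is $d$-Manhattan if its voters and alternatives can be mapped to $\mathbb R^d$ so that every voter ranks the alternatives by increasing $\ell_1$-distance. For $n$ voters and $m$ alternatives, $\min(n,m-1)$ dimensions are known to suffice. We show that, as $N=\min(n,m)$ tends to infinity, the number of dimensions needed in the worst case is
$$(1+o(1))\cdot\frac{nm}{n+m}\cdot\frac{\log m}{\log (mN)},$$
whatever the relative sizes of $n$ and $m$. The formula holds with or without indifferences, and it also gives the dimension of almost every strict profile. For $n=m$ it equals $(1/4+o(1))n$, a quarter of the worst-case Euclidean dimension. We further show that $n$ voters can force $n$ dimensions, and that the least number of alternatives for which this happens is $n^{(1+o(1))n}$.

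## 1 Introduction

Spatial models explain rankings by proximity: voters and alternatives are points, and nearer alternatives are better. If proximity means $\ell_1$-distance (resp. $\ell_2$-distance) in $\mathbb R^d$, the resulting profiles are called *$d$-Manhattan* (resp. *$d$-Euclidean*). A basic question about such a model is how large $d$ must be before it covers all profiles with $n$ voters and $m$ alternatives.

For Euclidean distances, Bogomolnaia and Laslier [6] answered this question up to one dimension. For strict profiles, the answer lies between $\min(n-1,m-1)$ and $\min(n,m-1)$.

Chen, Nöllenburg, Simola, Villedieu, and Wallinger [7] proved that $\min(n,m-1)$ dimensions also suffice for Manhattan distances, even with indifferences. They determined the smallest non-2-Manhattan profiles and left tight bounds for general $d$ open. The same upper bound holds for all $p$-norms [7, 11]; see also Lassota, Vetta, and von Stengel [9]. We know of no asymptotically better upper bound in the literature for the Manhattan case.

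On the negative side, Escoffier, Spanjaard, and Tydrichová [8] showed that at most $2^d$ alternatives can be ranked last in a strict $d$-Manhattan profile. This gives a non-$d$-Manhattan profile with $2^d+1$ voters and as many alternatives. For related ordinal embedding problems, lower bounds have been obtained by counting sign patterns, by Bilu and Linial [5] for $\ell_2$ and by Alon et al. [2] for $\ell_p$ with integer $p$. Our lower bound adapts the count in [2]. The main new content of this paper consists of constructions that meet it.

**Our contribution.** Let $N=\min(n,m)$. First, we prove that for large $N$ the worst-case Manhattan dimension is
$$\Phi(n,m):=\frac{nm}{n+m}\cdot\frac{\log m}{\log(mN)}$$
up to a factor $1+O(\log\log N/\log N)$ (Theorem 2). The upper bound allows indifferences, and the lower bound holds for almost all strict profiles. Table 1 lists some special cases.

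| Regime, with $N\to\infty$ | Upper bound of [7] | True value, up to a factor $1+o(1)$ |
|---|---|---|
| $n/m\to\infty$ | $m-1$ | $m/2$ |
| $m=n$ | $n-1$ | $n/4$ |
| $m=cn$, fixed $c>1$ | $n$ | $cn/(2c+2)$ |
| $m=n^{\alpha}$, fixed $\alpha>1$ | $n$ | $\alpha n/(\alpha+1)$ |
| $m=n^{\omega(1)}$ | $n$ | $n$ |

*Table 1: Worst-case Manhattan dimension.*

Second, in the last regime of the table, we show that the number of dimensions saved relative to $n$ is $\lfloor(1+o(1))\,n\log n/\log m\rfloor$ (Theorem 3). In particular, the bound $d=n$ of [7] becomes tight at $n^{(1+o(1))n}$ alternatives.

The savings have two sources. Permuting the coordinates of a point preserves its distances to all points on the main diagonal, so the permutation can be used to control further distances. Moreover, voters and alternatives can share the work of adjusting their mutual distances, while using the same coordinates. The first source gives the factor $\log m/\log(mN)$, and the second gives the factor $nm/(n+m)$.

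**Paper structure.** Section 2 fixes notation. Section 3 develops our building blocks, called frames. Section 4 assembles them into embeddings and proves the matching lower bound. Section 5 treats very many alternatives and the smallest non-$d$-Manhattan profiles. Section 6 lists open problems.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $[t]_0=\{0,\dots,t-1\}$. The $i$th entry of a vector $\boldsymbol x$ is $\boldsymbol x[i]$, the sum of its entries is $\Sigma(\boldsymbol x)$, and $\mathbf 1$ is the all-ones vector. Logarithms have base 2, and $\varepsilon(x):=\log\log x/\log x$. All constants hidden in $O(\cdot)$ and in "sufficiently large" are absolute.

**Profiles and embeddings.** A *profile* consists of a set $[m]$ of alternatives and voters $v_1,\dots,v_n$, each with a weak order $\succeq_i$ on $[m]$. Different voters may have the same order. The profile is *strict* if all orders are linear. The *rank* $\mathsf{rk}_i(j)\in[m]_0$ counts the alternatives that $v_i$ strictly prefers to $j$. Throughout, $N=\min(n,m)$.

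**Definition 1.** A profile is *$d$-Manhattan* if some map $E$ from its voters and alternatives to $\mathbb R^d$ satisfies, for all $i\in[n]$ and $j,j'\in[m]$,
$$j\succeq_i j'\iff \|E(v_i)-E(j)\|_1\le\|E(v_i)-E(j')\|_1 .$$
The least such $d$ is the *Manhattan dimension* of the profile. Its maximum over all strict profiles (resp. all profiles) with $n$ voters and $m$ alternatives is denoted by $\mathsf{dim}(n,m)$ (resp. $\mathsf{dim}^{\sim}(n,m)$).

By [7], we have $\mathsf{dim}(n,m)\le\mathsf{dim}^\sim(n,m)\le\min(n,m-1)$.

**Standard tools.** Besides Hall's marriage theorem, we use three classical facts.

- *Chernoff bound.* If $Y$ is binomial with mean $\nu$ and $0<\delta\le1$, then $\Pr[Y\ge(1+\delta)\nu]\le\exp(-\delta^2\nu/3)$.
- *Kőnig's theorem.* The edges of a bipartite graph of maximum degree at most $t$ can be partitioned into $t$ matchings.
- *Regions of arrangements.* Any $H$ linear forms on $\mathbb R^M$ attain at most $\sum_{i\le M}\binom Hi\le\binom{H+M}{M}\le(e(1+H/M))^M$ sign vectors in $\{-,+\}^H$.

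## 3 Frames for Manhattan Embeddings

In this section, we construct point sets to which we can prescribe distances, up to fixed offsets.

**Definition 2 (Frames).** Let $U\subset\mathbb R^Q$ be finite. A *$U$-frame of dimension $D$* consists of *anchors* $\boldsymbol a_1,\dots,\boldsymbol a_Q\in\mathbb R^D$, *probes* $\boldsymbol y_{\boldsymbol u}\in\mathbb R^D$ for $\boldsymbol u\in U$, and *offsets* $c_1,\dots,c_Q\in\mathbb R$ such that
$$\|\boldsymbol a_i-\boldsymbol y_{\boldsymbol u}\|_1=c_i+\boldsymbol u[i]\qquad\text{for all } i\in[Q],\ \boldsymbol u\in U .$$
We call $\boldsymbol u[i]$ the *target* for $\boldsymbol a_i$. The frame is *balanced* if all offsets are equal and all anchors and probes have entry sum zero. A *$(Q,k)$-frame* is a $U$-frame with $U=[k]_0^Q$.

Deleting anchors turns a $(Q',k)$-frame into a $(Q,k)$-frame for any $Q\le Q'$. Placing the voters at the anchors and each alternative at the probe of its rank vector gives the following.

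**Observation 1.** *If an $(n,m)$-frame of dimension $D$ exists, then $\mathsf{dim}^\sim(n,m)\le D$.*

### 3.1 Staircase Points

Fix a dimension $D$ and a scale $L>0$. For a permutation $\pi$ of $[D]$ and $\boldsymbol\tau\in\mathbb R^D$, define the point $\boldsymbol y(\pi,\boldsymbol\tau)$ by
$$\boldsymbol y(\pi,\boldsymbol\tau)[\pi(l)]:=lL+\boldsymbol\tau[l]\qquad(l\in[D]).$$
We say that $\pi$ puts coordinate $\pi(l)$ on *level* $l$. For $\boldsymbol\ell\in\mathbb Z^D$ and $\boldsymbol w\in\mathbb R^D$, let
$$\boldsymbol x(\boldsymbol\ell,\boldsymbol w):=L(\boldsymbol\ell+\tfrac12\mathbf 1)+\boldsymbol w .$$
Finally, let $\sigma(i,l):=1$ if $l\le i$ and $\sigma(i,l):=-1$ otherwise, and let $S:=(\sigma(i,l))_{i,l\in[D]}$.

**Lemma 1.** *The matrix $S$ is invertible. If all entries of $\boldsymbol w$ and $\boldsymbol\tau$ have absolute value below $L/4$, then*
$$\|\boldsymbol x(\boldsymbol\ell,\boldsymbol w)-\boldsymbol y(\pi,\boldsymbol\tau)\|_1=L\sum_{l=1}^D\big|\boldsymbol\ell[\pi(l)]+\tfrac12-l\big|+\sum_{l=1}^D\sigma(\boldsymbol\ell[\pi(l)],l)\,\big(\boldsymbol w[\pi(l)]-\boldsymbol\tau[l]\big).\tag{1}$$
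*In particular, for $i\in[D]$ and $\gamma_i:=L\sum_l|i+\frac12-l|$,*
$$\|\boldsymbol x(i\mathbf 1,\boldsymbol w)-\boldsymbol y(\pi,\boldsymbol\tau)\|_1=\gamma_i-(S\boldsymbol\tau)[i]+\sum_{l=1}^D\sigma(i,l)\,\boldsymbol w[\pi(l)].\tag{2}$$

*Proof.* Rows $1$ and $D$ of $S$ add up to twice the first unit vector. For $i\ge2$, row $i$ minus row $i-1$ is twice the $i$th unit vector. Hence $S$ is invertible.

In coordinate $\pi(l)$, the two points differ by $L(\boldsymbol\ell[\pi(l)]+\frac12-l)+(\boldsymbol w[\pi(l)]-\boldsymbol\tau[l])$. The first summand has absolute value at least $L/2$, so it determines the sign, which is $\sigma(\boldsymbol\ell[\pi(l)],l)$. Summing over $l$ gives (1). ∎

Every construction below uses finitely many vectors $\boldsymbol w$ and $\boldsymbol\tau$, none of which depends on $L$. We always take $L$ large enough for Lemma 1 to apply to all of them.

Part (i) of the next lemma is a variant of the $n$-dimensional embedding of Chen et al. [7].

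**Lemma 2.** *Let $U\subset\mathbb R^Q$ be finite.*

*(i) There is a $U$-frame of dimension $Q$.*

*(ii) If there is a $U$-frame of dimension $D$, then there is a balanced one of dimension $D+2$.*

*Proof.* For (i), take $\boldsymbol a_i=\boldsymbol x(i\mathbf 1,\mathbf 0)$ and $\boldsymbol y_{\boldsymbol u}=\boldsymbol y(\mathrm{id},-S^{-1}\boldsymbol u)$, and apply (2).

For (ii), append to $\boldsymbol a_i$ and to $\boldsymbol y_{\boldsymbol u}$, respectively, the pairs
$$\tfrac12\big(C-c_i-\Sigma(\boldsymbol a_i),\ -C+c_i-\Sigma(\boldsymbol a_i)\big)\quad\text{and}\quad\tfrac12\big(-C-\Sigma(\boldsymbol y_{\boldsymbol u}),\ C-\Sigma(\boldsymbol y_{\boldsymbol u})\big).$$
All entry sums become zero. For large $C$, the new coordinates add $2C-c_i$ to the distance between $\boldsymbol a_i$ and $\boldsymbol y_{\boldsymbol u}$. Thus every offset becomes $2C$. ∎

### 3.2 Frames with More Anchors than Dimensions

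Lemma 2(i) makes no use of the permutation $\pi$. The following example shows what it can do.

**Example 1.** Each of the points $(10,20,30)$, $(20,10,30)$, and $(20,30,10)$ has distances $25$, $25$, and $45$ to the diagonal points $15\cdot\mathbf 1$, $25\cdot\mathbf 1$, and $35\cdot\mathbf 1$. Their distances to $(14.5,15,15.5)$ are $24$, $25$, and $26$, respectively. So we can change a fourth distance in $\mathbb R^3$ while keeping three others fixed.

A permutation of $[D]$ carries about $D\log D$ bits. We now put almost all of them to use.

**Lemma 3.** *For all sufficiently large $Q$ and all $k\ge2$, there is a $(Q,k)$-frame of dimension at most*
$$Q\cdot\frac{\log k}{\log(kQ)}+O(Q\,\varepsilon(Q)).$$

*Proof.* The idea is to place extra anchors close to some of the diagonal anchors. An extra anchor measures a weighted sum over the coordinates on the levels below it, and we choose $\pi$ so that these sums take the required values. The supply of coordinates of each weight is limited, so we first add a mask that evens out the demand. A few more dimensions then cancel the mask.

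Let $\lambda:=\log Q$. If $\log k>\lambda^2$, then $\log k/\log(kQ)>1-1/\lambda$ and Lemma 2(i) suffices. Otherwise, set
$$b:=\lfloor\lambda-7\log\lambda\rfloor,\qquad h:=\lceil\log(8k\lambda^2)\rceil,\qquad G:=\Big\lceil\frac Q{h+b}\Big\rceil,$$
$$\rho:=\big\lceil(1+1/\lambda)^2\,G/2^b\big\rceil,\qquad D:=h2^b\rho,\qquad J:=\lceil Q/\lambda\rceil .$$
For large $Q$ we have $h+b\le2\lambda^2$ and $2^b\le Q/\lambda^7$. Consequently,
$$G/2^b\ge\lambda^5/2,\qquad h2^b\le Q/\lambda,\qquad hG\le\min(2Q,D).\tag{3}$$

A *type* is a pair $(t,\boldsymbol\beta)\in[h]_0\times\{0,1\}^b$, and an *array* is a $G\times b$ integer matrix. If all entries of an array lie in $[2^h]_0$, then its $g$th row has a unique expansion $\sum_{t\in[h]_0}2^t\boldsymbol\beta_{g,t}$ with $\boldsymbol\beta_{g,t}\in\{0,1\}^b$. We call an array *spread* if its entries lie in $[2^h]_0$ and, for every type $(t,\boldsymbol\beta)$, at most $\rho$ rows $g$ have $\boldsymbol\beta_{g,t}=\boldsymbol\beta$.

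The masks come from the standard method of covering by random translates (see, e.g., Lautemann [10]).

**Claim 1.** *There are arrays $\mu_1,\dots,\mu_J$ such that, for every array $X$ with entries in $[-2k,2k]$, at least one of the arrays $X+\mu_j$ is spread.*

*Proof of Claim 1.* Fix $X$, and let $\mu$ have independent entries that are uniform in $\{2k,\dots,2^h-2k-1\}$. The entries of $X+\mu$ are independent, and each is uniform on a subset of $[2^h]_0$ of size $2^h-4k\ge2^h(1-\frac1{2\lambda^2})$. Since $b\le\lambda$, every row $g$ and type $(t,\boldsymbol\beta)$ satisfy
$$\Pr[\boldsymbol\beta_{g,t}=\boldsymbol\beta]\le2^{-b}\Big(1-\frac1{2\lambda^2}\Big)^{-b}\le2^{-b}(1+1/\lambda).$$
For a fixed type, the number of such rows is therefore stochastically dominated by a binomial variable with mean $(1+1/\lambda)G/2^b$. By (3) and the Chernoff bound, it exceeds $\rho$ with probability at most $\exp(-\lambda^3/6)$. Hence, for large $Q$, the array $X+\mu$ fails to be spread with probability at most $h2^b\exp(-\lambda^3/6)\le2^{-3\lambda^2}$.

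Now choose $\mu_1,\dots,\mu_J$ independently. They all fail for $X$ with probability at most $2^{-3\lambda Q}$. There are only $(4k+1)^{bG}\le2^{hbG}\le2^{2\lambda Q}$ arrays $X$, so some choice works for all of them. ⋄

*Anchors.* Assign types to the $D$ coordinates so that each type occurs $\rho$ times. For $f\in[b]$, define $\boldsymbol\omega_f\in\mathbb R^D$ by $\boldsymbol\omega_f[z]:=2^t\boldsymbol\beta[f]$, where $(t,\boldsymbol\beta)$ is the type of $z$. The anchors are
$$\boldsymbol a_i:=\boldsymbol x(i\mathbf 1,\mathbf 0)\quad(i\in[D]),\qquad\boldsymbol a'_{g,f}:=\boldsymbol x(gh\mathbf 1,\tfrac12\boldsymbol\omega_f)\quad(g\in[G],\ f\in[b]).$$
There are $D+bG\ge(h+b)G\ge Q$ of them.

*Probes.* Let targets $u_i,u'_{g,f}\in[k]_0$ be given. Put $\delta_{0,f}:=0$ and $\delta_{g,f}:=u'_{g,f}-u_{gh}$, and define an array by $X[g,f]:=\delta_{g,f}-\delta_{g-1,f}$. By Claim 1, some $X+\mu_j$ is spread. Let $\boldsymbol\beta_{g,t}$ be the vectors in the expansions of its rows.

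Choose $\pi$ so that, for all $g\in[G]$ and $t\in[h]_0$, level $(g-1)h+t+1$ receives a coordinate of type $(t,\boldsymbol\beta_{g,t})$. This is possible because no type is requested more than $\rho$ times. Then
$$\sum_{l\le gh}\boldsymbol\omega_f[\pi(l)]=\sum_{g'\le g}(X+\mu_j)[g',f]=\delta_{g,f}+\sum_{g'\le g}\mu_j[g',f].$$
Let $\boldsymbol y:=\boldsymbol y(\pi,\boldsymbol\tau)$, where $(S\boldsymbol\tau)[i]=-u_i$ for all $i$. By (2), we have $\|\boldsymbol a_i-\boldsymbol y\|_1=\gamma_i+u_i$ and
$$\begin{aligned}\|\boldsymbol a'_{g,f}-\boldsymbol y\|_1&=\gamma_{gh}+u_{gh}+\sum_{l\le gh}\boldsymbol\omega_f[\pi(l)]-\tfrac12\Sigma(\boldsymbol\omega_f)\\&=\Big(\gamma_{gh}-\tfrac12\Sigma(\boldsymbol\omega_f)+\sum_{g'\le g}\mu_j[g',f]\Big)+u'_{g,f}.\end{aligned}$$
Thus the distance from $\boldsymbol y$ to each anchor $\boldsymbol a$ is its target plus a number $c_j(\boldsymbol a)$ that depends only on $j$ and $\boldsymbol a$.

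*Cancelling the mask.* Fix a constant $C$ exceeding all the numbers $|c_j(\boldsymbol a)|$, and add $J$ coordinates. An anchor $\boldsymbol a$ receives the entries $c_1(\boldsymbol a)/2,\dots,c_J(\boldsymbol a)/2$. A probe that used $\mu_j$ receives $C$ in the $j$th new coordinate and $-C$ in the others. Their distance grows by
$$JC+\tfrac12\sum_{j'\in[J]}c_{j'}(\boldsymbol a)-c_j(\boldsymbol a).$$
The offset of $\boldsymbol a$ no longer depends on $j$, so we have a frame.

By (3), its dimension is
$$D+J\le(1+1/\lambda)^2hG+h2^b+J\le Q\cdot\frac h{h+b}+O(Q/\lambda).$$
Finally, $h=\log k+O(\log\lambda)$ and $b=\lambda-O(\log\lambda)$. Hence $h/(h+b)=\log k/\log(kQ)+O(\log\lambda/\lambda)$. ∎

## 4 Manhattan Embedding Existence in Asymptotically Optimal Dimension

In a single frame, one side stays fixed and the other side adapts to it. In this section, we let both sides adapt, and then show that the resulting dimension is asymptotically optimal.

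### 4.1 Combining Frames Along Star Forests

A *star forest* is a graph whose components are stars; isolated vertices count as stars. Decompositions into star forests were studied by Algor and Alon [1] and by Alon, McDiarmid, and Reed [3]. The general bound in [3] would also serve our purpose, but the case we need has a short direct proof. Arboricity has previously been used to bound ordinal embedding dimensions by Avdiukhin et al. [4].

**Lemma 4.** *Let $K$ and $q'$ be positive integers, $p=K^2$, and $q=Kq'$. The edges of the complete bipartite graph with sides of sizes $p$ and $q$ can be partitioned into at most $pq/(p+q)+3K$ star forests.*

*Proof.* Label the left vertices by $(x,i)\in\mathbb Z_K\times[K]$ and the right vertices by $(y,j)\in\mathbb Z_K\times[q']$. The *shift* of the edge between them is $(y-x)\bmod K$. Let $\kappa:=\lceil Kq'/(K+q')\rceil\le K$. We partition the edges into star forests of two kinds.

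- For $0\le r<\kappa$ and $i\in[K]$, the forest $F_{r,i}$ has the centers $(x,i)$, $x\in\mathbb Z_K$, on the left. It contains their edges of shift $r$.
- For $\kappa\le r<K$ and $j\in[q']$, the forest $F'_{r,j}$ has the centers $(y,j)$, $y\in\mathbb Z_K$, on the right. It contains their edges of shift $r$.

The numbers of forests of the two kinds satisfy
$$(K-\kappa)q'\le\frac{K^2q'}{K+q'}=\frac{pq}{p+q}\le\kappa K\le\frac{pq}{p+q}+K .$$
So we can merge each forest of the second kind with its own forest of the first kind. From each merged graph, remove the edges joining a left center to a right center. Every remaining edge joins a center to a non-center, and each non-center has degree at most one. Thus a star forest remains.

A center loses two edges in a merge, one for each of the two shifts. Each vertex is a center of at most $K$ forests. The removed edges therefore form a bipartite graph of maximum degree at most $2K$, which splits into $2K$ matchings by Kőnig's theorem. In total we use at most $\kappa K+2K$ star forests. ∎

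We prove the upper bound for arbitrary integer matrices, since this form is symmetric in voters and alternatives.

**Theorem 1.** *Let $N=\min(n,m)$ be sufficiently large, let $k\ge2$, and let $R\in[k]_0^{n\times m}$. There are a constant $C$ and points $\boldsymbol x_1,\dots,\boldsymbol x_n,\boldsymbol y_1,\dots,\boldsymbol y_m\in\mathbb R^d$ with $\|\boldsymbol x_i-\boldsymbol y_j\|_1=C+R[i,j]$ for all $i$ and $j$, where*
$$d\le\frac{nm}{n+m}\cdot\frac{\log k}{\log(kN)}+O(N\varepsilon(N)).$$

*Proof.* We split the rows and columns into groups and spend one block of coordinates on each star forest of groups. Within a block, each star uses its own copy of a frame.

By transposing if necessary, assume $n\le m$. Set
$$K:=\lceil\log n\rceil,\qquad p:=K^2,\qquad Q:=\lceil n/p\rceil,\qquad q:=K\lceil m/(KQ)\rceil .$$
Pad $R$ with zeros to size $pQ\times qQ$. Split the rows into $p$ groups and the columns into $q$ groups, each of size $Q$. By Lemma 4, the complete bipartite graph between row groups and column groups splits into $T\le pq/(p+q)+3K$ star forests. We regard each forest as spanning all groups. By Lemmas 3 and 2(ii), there is a balanced $(Q,k)$-frame, with common offset $C_0$, of dimension
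$$D\le Q\cdot\frac{\log k}{\log(kQ)}+O(Q\varepsilon(Q)).$$

*The block of a forest $F$.* Number the stars of $F$ and choose a center for each. We map all rows and columns to $\mathbb R^D$ as follows. The $Q$ members of a center group go to the $Q$ anchors. A member of a leaf group goes to the probe whose targets are the $Q$ entries of $R$ that it shares with the members of the center of its star. Then we translate all points of the $r$th star by $r\Lambda\mathbf 1$, where $\Lambda$ exceeds twice the largest absolute entry of any anchor or probe.

Consider a row $i$ in group $P$ and a column $j$ in group $P'$.

**Case 1:** $P$ and $P'$ lie in the same star. They are on opposite sides of the bipartition, so one is the center and the other is a leaf. Hence $PP'$ is an edge of $F$, and the distance in this block is $C_0+R[i,j]$.

**Case 2:** $P$ and $P'$ lie in stars $r\ne r'$. All coordinate differences between the two points have the same sign. Their distance is thus the absolute difference of their entry sums. As the frame is balanced, this equals $|r-r'|\Lambda D$.

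*Concatenating the blocks.* Each pair $PP'$ is an edge of exactly one forest. The total distance between $i$ and $j$ is therefore $\Gamma[P,P']+R[i,j]$ for some matrix $\Gamma\in\mathbb R^{p\times q}$.

Let $U\subset\mathbb R^p$ be the set of columns of $-\Gamma$. Lemma 2 gives a balanced $U$-frame of dimension $p+2$. Append to every row in $P$ the anchor indexed by $P$, and to every column in $P'$ the probe of $-\Gamma[\cdot,P']$. All distances now have the form $C+R[i,j]$.

*The dimension.* We have used $d=TD+p+2$ coordinates. Note that $KQ=O(n/K)$, $pQ\le n+p$, and $qQ\le m+KQ$. The function $xy/(x+y)$ is increasing in both arguments and homogeneous, so
$$TQ\le\frac{pQ\cdot qQ}{pQ+qQ}+3KQ\le\frac{nm}{n+m}+O(n/K).$$
Moreover, $\varepsilon(Q)=O(\varepsilon(n))$ and
$$\frac{\log k}{\log(kQ)}-\frac{\log k}{\log(kn)}\le\frac{\log(n/Q)}{\log n}=O(\varepsilon(n)).$$
Multiplying the bounds on $TQ$ and $D/Q$ gives the stated bound on $d$. ∎

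**Remark 1.** Theorem 1 applies to every profile in which each voter has at most $k$ indifference classes: let $R[i,j]$ be the index of the class in which $v_i$ places $j$. For example, every dichotomous profile ($k=2$) has Manhattan dimension $O(N\log\log N/\log N)$.

### 4.2 Tightness: Almost All Profiles Need This Dimension

Following Alon et al. [2], we fix the order of the points in each coordinate and then count sign vectors. To get the right constant for all $n$ and $m$, we record no comparisons within the larger of the two sides.

**Proposition 1.** *Let $N$ be sufficiently large and*
$$\Psi:=\frac{nm}{n+m}\cdot\frac{\log(m/6)}{\log(22mN)} .$$
*At most a $2^{-nm}$ fraction of the $(m!)^n$ strict profiles have Manhattan dimension at most $\Psi$.*

*Proof.* Let $d:=\lfloor\Psi\rfloor$ and $M:=d(n+m)$. The first factor of $\Psi$ is at least $N/2$ and the second is at least $1/2-o(1)$. Hence $d\ge N/8$ and $M\ge nm/8$.

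Consider a $d$-Manhattan embedding of a strict profile. In each coordinate, sort the $n+m$ points, breaking ties arbitrarily. Record the order of the $N$ points of the smaller side (the voters, if $n=m$). For each other point, record which of the $N+1$ resulting gaps contains it. Over all coordinates, there are at most $(N!\,(N+1)^{n+m-N})^d\le(2N)^M$ records.

Given the record, each distance between a voter and an alternative is a fixed linear form in the $M$ entries of the embedding. The profile is then determined by the signs of $H=n\binom m2$ linear forms, none of which vanishes at the embedding. Since $1+H/M\le4m$, there are at most $(4em)^M$ such sign vectors.

The number of strict $d$-Manhattan profiles is thus at most
$$(8emN)^M\le(22mN)^M\le(m/6)^{nm}\le2^{-nm}(m!)^n,$$
where the last step uses $m!\ge(m/3)^m$. ∎

We can now prove the main result.

**Theorem 2.** *For all $n$ and $m$ with $N=\min(n,m)$ sufficiently large, both $\mathsf{dim}(n,m)$ and $\mathsf{dim}^\sim(n,m)$ equal*
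$$\Big(1+O\Big(\frac{\log\log N}{\log N}\Big)\Big)\cdot\frac{nm}{n+m}\cdot\frac{\log m}{\log(mN)} .$$
*The same estimate holds for the Manhattan dimension of all but at most a $2^{-nm}$ fraction of the strict profiles.*

*Proof.* Given any profile, apply Theorem 1 with $k=m$ and $R[i,j]=\mathsf{rk}_i(j)$. This yields an embedding of dimension at most $\Phi(n,m)+O(N\varepsilon(N))$. Since $\Phi(n,m)\ge N/4$, the upper bound follows. The lower bounds follow from Proposition 1, because $\Psi=(1-O(1/\log m))\,\Phi(n,m)$. ∎

## 5 Smallest Non-$d$-Manhattan Profiles

There are two natural ways for a non-$d$-Manhattan profile to be small. It may have few voters and alternatives in total, or it may have only $d+1$ voters, which is the least number that [7] allows.

### 5.1 Fewest Voters and Alternatives in Total

**Corollary 1.** *As $d\to\infty$, the minimum of $n+m$ over all non-$d$-Manhattan profiles is $(8+o(1))d$, with or without indifferences.*

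*Proof.* Fix $\delta>0$. By Theorem 2, for large $d$ some strict profile with $n=m=\lceil(4+\delta)d\rceil$ is not $d$-Manhattan.

Conversely, consider a non-$d$-Manhattan profile with $n+m\le8d$. Then $N>d$ by [7], so $N\le m\le8N$ and $\log m/\log(mN)=1/2+o(1)$. As $nm/(n+m)\le(n+m)/4$, Theorem 2 gives $d<(1+o(1))(n+m)/8$. ∎

### 5.2 Fewest Voters

For very large $m$, the error term of Theorem 2 hides whether even one of the $n$ dimensions can be saved. To decide this, we build a second frame that needs no auxiliary coordinates. The following lemma takes the place of the masks.

**Lemma 5.** *Let $2\le B\le n$ be integers, and let $I$ and $Z$ be finite sets with $|I|+4B\log n\le|Z|\le n$. There are maps $\varphi_l\colon Z\to[B]_0$, $l\in I$, with the following property. For every choice of digits $\beta_l\in[B]_0$, $l\in I$, some injection $\pi\colon I\to Z$ satisfies $\varphi_l(\pi(l))=\beta_l$ for all $l\in I$.*

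*Proof.* Choose all values $\varphi_l(z)$ independently and uniformly. Suppose that the property fails. By Hall's theorem, there are a set $I'\subseteq I$ of some size $t\ge1$, digits $(\beta_l)_{l\in I'}$, and a set $Y\subseteq Z$ of size $t-1$ such that $\varphi_l(z)\ne\beta_l$ for all $l\in I'$ and $z\in Z\setminus Y$.

For a given $t$, there are at most $n^{3t}$ such choices. Each has probability $(1-1/B)^{t(|Z|-t+1)}\le n^{-4t}$. So the property fails with probability at most $\sum_{t=1}^{|I|}n^{-t}<1$. ∎

**Lemma 6.** *For all sufficiently large $n$ and all $m\ge2$, there is an $(n,m)$-frame of dimension $n-s$, where*
$$s:=\Big\lfloor\frac{n(\log n-3\log\log n)}{\log m+5\log n}\Big\rfloor .$$

*Proof.* The idea is to tie each of $s$ extra anchors to a window of ordinary anchors by an alternating sum. We perturb the ordinary anchors so that this relation picks up an integer whose digits are set by $\pi$.

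By Lemma 2(i), we may assume $s\ge1$. Let $D:=n-s$ and $B:=\lfloor n/\log^2n\rfloor$, and let $h$ be the least even integer with $B^h\ge nm$. Then $h+2\le(\log m+5\log n)/\log B$. For large $n$, we also have $\log n-3\log\log n\le\log B-9$. Therefore
$$s(h+2)\le n-9n/\log B\le n-9B\log n.\tag{4}$$

*Windows.* For $g\in[s]$, let $o_g:=(g-1)(h+1)+1$. Window $g$ consists of the levels $o_g,\dots,o_g+h$, and its last $h$ levels are called *active*. By (4), at least $9B\log n$ levels of $[D]$ come after the last window. At least $4B\log n$ of them have each parity.

Apply Lemma 5 once for each parity, where $Z$ is the set of elements of $[D]$ of that parity and $I\subseteq Z$ is the set of active levels of that parity. We obtain maps $\varphi_l$ for all active $l$, which we extend by zero to all of $[D]$. The two injections extend to a permutation of $[D]$. Thus:

$(\ast)$ For any digits $\beta_l\in[B]_0$ on the active levels, some parity-preserving permutation $\pi$ of $[D]$ satisfies $\varphi_l(\pi(l))=\beta_l$ for all active $l$.

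*Anchors.* For an active level $l=o_g+t$ with $t\in[h]$, define $\boldsymbol W_l\in\mathbb R^D$ by $\boldsymbol W_l[z]:=B^{t-1}\varphi_l(z)$. For all other $l$, let $\boldsymbol W_l:=\mathbf 0$. Set
$$\boldsymbol w_{o_g+j}:=\tfrac12(-1)^j(\boldsymbol W_{o_g+j+1}-\boldsymbol W_{o_g+j})\qquad(g\in[s],\ 0\le j\le h),$$
and $\boldsymbol w_i:=\mathbf 0$ if $i$ lies in no window. Let $\boldsymbol\ell_g[z]:=o_g+h$ if $z\equiv o_g\pmod 2$, and $\boldsymbol\ell_g[z]:=o_g$ otherwise. The $n$ anchors are
$$\boldsymbol a_i:=\boldsymbol x(i\mathbf 1,\boldsymbol w_i)\quad(i\in[D]),\qquad\boldsymbol a'_g:=\boldsymbol x(\boldsymbol\ell_g,\mathbf 0)\quad(g\in[s]).$$

**Claim 2.** *For $g\in[s]$, $o=o_g$, and $l\in[D]$, we have*
$$\sum_{j=0}^h(-1)^j\sigma(o+j,l)=\sigma(\boldsymbol\ell_g[l],l),\qquad\sum_{j=0}^h(-1)^j\sigma(o+j,l)\,\boldsymbol w_{o+j}=\begin{cases}-\boldsymbol W_l,&\text{if }o<l\le o+h,\\ \mathbf 0,&\text{otherwise.}\end{cases}$$

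*Proof of Claim 2.* Since $h$ is even, both sides of the first identity equal $1$ for $l\le o$, equal $(-1)^t$ for $l=o+t$ with $t\in[h]$, and equal $-1$ for $l>o+h$.

The second sum is $\frac12\sum_j\sigma(o+j,l)(\boldsymbol W_{o+j+1}-\boldsymbol W_{o+j})$, and $\boldsymbol W_o=\boldsymbol W_{o+h+1}=\mathbf 0$. If $l=o+t$ with $t\in[h]$, then the terms with $j<t$ and those with $j\ge t$ each telescope to $-\frac12\boldsymbol W_l$. Otherwise, $\sigma(o+j,l)$ does not depend on $j$, and the sum telescopes to zero. ⋄

*Probes.* Let targets $u_i,u'_g\in[m]_0$ be given, and put
$$A_g:=u'_g-\sum_{j=0}^h(-1)^ju_{o_g+j}+(h/2+1)(m-1).$$
By (4), $h+2\le n$, so $0\le A_g\le(h+2)(m-1)<B^h$. Applying $(\ast)$ to the base-$B$ digits of these integers gives a parity-preserving permutation $\pi$ with
$$\sum_{t=1}^h\boldsymbol W_{o_g+t}[\pi(o_g+t)]=A_g\qquad\text{for all }g\in[s].$$
Let $\boldsymbol y:=\boldsymbol y(\pi,\boldsymbol\tau)$, where $(S\boldsymbol\tau)[i]=\sum_l\sigma(i,l)\boldsymbol w_i[\pi(l)]-u_i$ for all $i\in[D]$. By (2), $\|\boldsymbol a_i-\boldsymbol y\|_1=\gamma_i+u_i$.

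As $\pi$ preserves parity, $\boldsymbol\ell_g[\pi(l)]=\boldsymbol\ell_g[l]$. Hence, for the anchor $\boldsymbol a'_g$, the first term of (1) is a constant $\gamma'_g$ independent of $\pi$. The two identities of Claim 2 now give
$$\begin{aligned}\|\boldsymbol a'_g-\boldsymbol y\|_1&=\gamma'_g-\sum_{j=0}^h(-1)^j(S\boldsymbol\tau)[o_g+j]\\&=\gamma'_g+\sum_{j=0}^h(-1)^ju_{o_g+j}+A_g\\&=\gamma'_g+(h/2+1)(m-1)+u'_g .\end{aligned}$$
All offsets are independent of the targets, so we have a frame. ∎

**Theorem 3.** *For all sufficiently large $n$ and all $m\ge n^2$,*
$$\Big\lfloor\frac{n(\log n-3\log\log n)}{\log m+5\log n}\Big\rfloor\ \le\ n-\mathsf{dim}^\sim(n,m)\ \le\ n-\mathsf{dim}(n,m)\ <\ \frac{n(\log n+9)}{\log m}.$$
*In particular, if $n\to\infty$ and $\log m/\log n\to\infty$, then both differences are $\lfloor(1+o(1))\,n\log n/\log m\rfloor$.*

*Proof.* The first inequality follows from Lemma 6 and Observation 1, and the second holds by definition. For the third, Proposition 1 with $N=n$ gives
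$$\frac{\mathsf{dim}(n,m)}n>\Big(1-\frac n{n+m}\Big)\Big(1-\frac{\log(132n)}{\log(22mn)}\Big)\ge1-\frac nm-\frac{\log n+8}{\log m}.$$
It remains to note that $n/m\le m^{-1/2}\le1/\log m$. ∎

**Corollary 2.** *Let $n$ be sufficiently large. Every profile with $n$ voters and at most $(n/\log^4n)^n$ alternatives is $(n-1)$-Manhattan. Some strict profile with $n$ voters and $(512n)^n$ alternatives is not $(n-1)$-Manhattan.*

*Proof.* If $m\le(n/\log^4n)^n$, then $\log m+5\log n\le n(\log n-3\log\log n)$, so $s\ge1$ in Lemma 6. If $m=(512n)^n$, then Theorem 3 gives $n-\mathsf{dim}(n,m)<1$. ∎

## 6 Conclusion

We determined the worst-case Manhattan dimension up to a factor $1+o(1)$ whenever the numbers of voters and alternatives both grow. To first order, indifferences cost nothing, and a random strict profile needs as many dimensions as the worst one. The bound $\min(n,m-1)$ is too large by a constant factor whenever $m$ is at most polynomial in $n$. It is exact for large $n$ once $m\ge(512n)^n$.

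Our results are asymptotic, and we have not optimized the thresholds beyond which they apply. They do not give the exact boundary for $d=3$, which would be the next step after the planar classification in [7]. It is also open whether the $\log\log N$ factor can be removed from Theorem 2 and Remark 1. Finally, Claim 1 and Lemma 5 are probabilistic, and explicit replacements would make all our embeddings explicit.
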